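# Knockout-V: Optimal Arm Elimination for Every Allocation and Every Variance Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arm-elimination algorithms for the stochastic multi-armed bandit pull the surviving arms in prescribed proportions and discard arms permanently. We determine their minimax regret up to universal constants, for every choice of proportions, every profile of reward variances, and every tolerance for departing from the proportions. At long horizons $T$ it is $\sqrt{HT}$, where $H$ is an explicit sum of three terms. The upper bound is attained by a new algorithm, Knockout-V, which estimates the variances. The lower bound holds even when they are known. With $K$ arms and equal proportions, variance estimates cannot make elimination competitive: its regret can exceed the unconstrained optimum by a factor of order $K^{1/4}$, and this is the worst case. Pulling in proportion to the variances is not optimal either. The best proportions weight each arm by its variance times the logarithm of its variance rank.

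## 1 Introduction

A stochastic multi-armed bandit (MAB) has a set $\mathcal A$ of $K\ge2$ arms. At each timestep the learner pulls an arm $i$ and observes an independent reward in $[0,1]$, with unknown mean $r_i$ and unknown variance $\sigma_i^2$. Fix an optimal arm $*$, let $\Delta_i=r^*-r_i$, and let $z_i(t)$ count the pulls of arm $i$ up to time $t$. The expected regret is
$$\mathbb E[R_T]=\sum_{i\in\mathcal A}\Delta_i\,\mathbb E[z_i(T)].$$

Many bandit algorithms and multi-stage trials sample the arms in fixed proportions, and adapt only by dropping arms. We ask how much this restriction costs when the arms are not equally noisy, and which proportions make the cost smallest.

### 1.1 Related Work

MOSS (Audibert and Bubeck 2009) attains the minimax rate $\sqrt{KT}$. UCBV (Audibert, Munos and Szepesvári 2009) uses variance estimates, and its analysis gives regret $O(\sqrt{VT\log T}+K\log T)$, where $V=\sum_i\sigma_i^2$. Both allocate their pulls freely.

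Successive Elimination and Median Elimination (Even-Dar, Mannor and Mansour 2006) and UCB-Improved (Auer and Ortner 2010) pull all survivors equally often. UCB-Improved has regret $O(\sqrt{KT\log K})$. Mukherjee et al. (2018) took up Auer and Ortner's question of whether elimination can benefit from variance estimates. Their algorithm EUCBV makes two changes at once: it estimates the variances and it gives up equal pulls. This leaves open whether the second change is needed, and how large it must be. We take the question from their paper but use none of its bounds. (The variance factor in their Theorem 1 rests on their Lemma 6, which fails as $\sigma_i\to0$.)

Few lower bounds cover elimination algorithms as a class. The closest is due to Garivier, Kaufmann and Lattimore (2016), who show that alternating between two unit-variance Gaussian arms and then committing doubles the asymptotic regret. Hassidim, Kupfer and Singer (2020) give a lower bound for elimination in best-arm identification. To our knowledge, no minimax characterization was known for unequal variances or unequal proportions.

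### 1.2 Our Contributions

We give matching upper and lower bounds for algorithms that follow any prescribed proportions to within any factor $\kappa\ge1$. We call the ratio of their minimax regret to the unconstrained rate $\sqrt{VT}$ the *price* of the allocation. Table 1 shows some values.

**Table 1: Order of the price for $\kappa=1$** (variances up to a common scale)

| Variances | Equal pulls | Pulls $\propto\sigma_i^2$ | Best proportions |
|---|---|---|---|
| $1,\frac1K,\dots,\frac1K$ | $K^{1/4}$ | $\log^{1/2}K$ | $\log^{1/4}K$ |
| $\sigma_i^2=1/i$ | $K^{1/4}/\log^{1/2}K$ | $\log^{1/4}K$ | $\log^{1/4}K$ |
| $\sigma_i^2=1/i^2$ | $1$ | $\log^{1/2}K$ | $1$ |
| $\sigma_i^2=1$ | $\log^{1/4}K$ | $\log^{1/4}K$ | $\log^{1/4}K$ |

Several ingredients are borrowed:

- The warm-up is an empirical Bernstein race (Mnih, Szepesvári and Audibert 2008).
- Halving with growing sample sizes appears in Feige et al. (1994) and in Median Elimination. Lu, Tao and Zhang (2021) apply it within groups of similar variance.
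- Confidence levels that relax near the end of exploration come from MOSS and UCB-Improved.
- The lower bound uses the second-moment method (Ingster and Suslina 2003), and its $\sqrt{VT}$ term adapts the argument of Auer et al. (2002).

Section 2 presents the algorithm, Section 3 the results and Section 4 their proofs. Section 5 derives Table 1 and Section 6 concludes. The lemmas and corollaries are proved in the Appendix.

## 2 Algorithm: Knockout-V

**2.1 Notations:** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. An *allocation* is a vector $w$ of positive integers, and $S=\sum_iw_i$.

An algorithm is *$(w,\kappa)$-balanced*, for $\kappa\in[1,\infty]$, if it keeps a nonempty active set $B$ that can only shrink, pulls only active arms, and at all times satisfies
$$\max_{i\in B}\frac{z_i}{w_i}\le\kappa\Big(1+\min_{i\in B}\frac{z_i}{w_i}\Big).$$
It may be randomized and may discard arms by any rule. A *sweep* pulls each active arm $i$ exactly $w_i$ times. An algorithm that only sweeps and discards is $(w,1)$-balanced, while $\kappa=\infty$ imposes no constraint.

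Let $a_i=\sigma_i/\sqrt{w_i}$. With the arms ordered so that $a_1\ge\dots\ge a_K$, define
$$V=\sum_i\sigma_i^2,\qquad W=\max_k\,a_k\sum_{i\le k}w_i,\qquad G=\max_k\,a_k\sqrt{\log_2(2k)},$$
$$H=V+\frac{WG}{\sqrt\kappa}+\frac{w_{\max}G^2}{\kappa}.\tag{1}$$
Equivalently, $W=\sup_{x>0}x\sum_{i:a_i\ge x}w_i$. Note that $W^2\le VS$, that $H$ is nondecreasing in each $\sigma_i$, and that rescaling $w$ leaves $H$ unchanged.

**2.2 The algorithm:** Three difficulties shape the design.

**(i)** It is too expensive to keep many quiet arms while a noisy arm is being resolved. Each arm therefore has a deadline, after which it is *demoted*. Demoted arms are thinned by duels, even without evidence that they are sub-optimal.

**(ii)** Arms that look bad must be demoted early, on weak evidence. This is affordable because a wrong demotion loses only about the arm's own standard error.

**(iii)** Paying separately for each noise level would lose a logarithmic factor. A small random *panel* of arms from each level provides comparisons that prevent this.

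> **Algorithm 1: Knockout-V**
>
> **Input:** $T,w,\kappa$. Set $\ell=3\log T$ and $\rho=4/3$. Break ties in a fixed order, and halt at time $T$.
>
> **Warm-up:** Perform sweeps. After sweep $n\ge2$, let $\hat r_i$ and $\hat\sigma_i^2$ be the mean and unbiased sample variance of the first $n$ rewards of arm $i$. Put $\eta=\sqrt{\ell/n}$ and $\bar\sigma_i=\hat\sigma_i+3\eta$. Remove every $i$ with $\hat r_i+2\eta\bar\sigma_i<\max_{k\in B}(\hat r_k-2\eta\bar\sigma_k)$. If some survivor has $\bar\sigma_i\ge10S\eta$, set $n_0=n$ and end the warm-up.
>
> **Initialization:** Freeze the $\bar\sigma_i$. Compute $\bar a_i,\bar V,\bar W,\bar G,\bar H$ from them over the survivors, keeping the original $S$ and $w_{\max}$. Set
> $$\gamma=\max\Big\{\bar G\min\{1,3/\sqrt\kappa\},\ \sqrt{\bar V/S}\Big\},\qquad\epsilon_m=\rho^m\sqrt{\bar H/T}.$$
> Let $M$ be the largest integer with $\gamma^2/\epsilon_M^2\ge n_0\ell$. If $M<0$, sweep until time $T$. Otherwise mark all arms *protected* and define the following.
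>
> - *Loads.* Let $\lambda_i=\max\{w_i\gamma^2,\bar\sigma_i^2\}$, and let $\tilde\lambda_i$ be $\lambda_i$ rounded up to an integer power of two.
> - *Classes.* Let $d_i\ge0$ be the integer with $\rho^{-d_i-1}<\bar\sigma_i/\sqrt{\lambda_i}\le\rho^{-d_i}$. Put $I_d=\{i:d_i=d\}$ and $v_d=(d+1)\rho^{-d}$.
> - *Panel.* From each nonempty $I_d$ draw $(d+1)^2$ arms independently, with replacement and with probabilities proportional to $\lambda_i$.
> - *Heats.* Rank the arms by decreasing $\bar\sigma_i$, and also by decreasing $\bar a_i$. Put $i$ in $J_L$ if the smaller of its two ranks lies in $[2^{L-1},2^L)$.
>
> **For rounds $m=M,M-1,\dots,0$:**
>
> 1. *Pairing.* Group the active demoted arms by the value of $(\tilde\lambda_i,\min\{d_i,2m\})$. Pair them within groups, leaving at most one arm per group unpaired.
> 2. *Sampling.* Perform $N_m=\lceil\gamma^2/\epsilon_m^2\rceil$ sweeps. Then pull each active arm $i$ further, if needed, until it has at least $\bar\sigma_i^2/\epsilon_m^2$ rewards from this step. Let $\hat r_i$ be their mean.
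> 3. *Leader.* If $\gamma\ge\bar G$, every active arm is a finalist, with score $\hat r_i$. Otherwise run a tournament on the active arms of each $J_L$, with levels $h=0,\dots,h_L$, where $h_L=\min\{h\ge0:\rho^{2h}\ge L\}$. At level $h$, score each contestant by the mean of $n_0+\lfloor\bar\sigma_i^2\rho^{2h}/\epsilon_m^2\rfloor$ fresh rewards. For $h<h_L$, pair the contestants beforehand, and advance the higher scorer of each pair and the unpaired contestant, if any. The contestants at level $h_L$ are finalists. The *leader* is the finalist with the highest score overall, and $\hat b$ is that score.
> 4. *Arm elimination.* Remove the arm with the lower $\hat r_i$ in each pair from step 1 (a *duel*). Also remove each arm with $\hat b-\hat r_i>5m\epsilon_m$ (the *cutoff*). The leader is exempt from both rules.
> 5. *Demotion.* Let $i$ be protected and $q=m-d_i$. Demote $i$ if $q\le0$. If $i$ is not on the panel, also demote it if $\hat b-\hat r_i>4q\epsilon_m$, or if $\hat r_p-\hat r_i>4qv_j\epsilon_m$ for some panel arm $p\in I_j$ with $j\le d_i$ that was sampled in this round.
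>
> Keep only the leader of round $0$ and pull it until time $T$.

## 3 Main Results

**Theorem 1 (Upper Bound).** *For all $w$, $\kappa$ and $T\ge K$, Knockout-V is $(w,\kappa)$-balanced. On every instance with rewards in $[0,1]$,*
$$\mathbb E[R_T]\lesssim\sqrt{HT}+S^2\log^2T.$$

**Theorem 2 (Lower Bound).** *Let $\sigma\in[0,\frac12]^K$ and $T\ge S^2\log_2(2K)$. For every $(w,\kappa)$-balanced algorithm, even one that knows $\sigma$ and $T$, there is an instance with rewards in $[0,1]$ and variances at most $\sigma_i^2$ on which*
$$\mathbb E[R_T]\gtrsim\sqrt{HT}.$$

*Discussion:* For nonzero $\sigma$ and large $T$, the minimax regret of $(w,\kappa)$-balanced algorithms is thus of order $\sqrt{HT}$, and the price is of order $\sqrt{H/V}$. Not knowing the variances costs at most a constant factor and the additive term.

The three terms of (1) have different causes. The first is paid by every algorithm. For the second, $G/\sqrt n$ is the order of the largest estimation error after $n$ sweeps, so a better arm can stay hidden at that margin. Meanwhile the learner must keep pulling the arms that it has not yet measured well, and $W$ captures their weight. The third term arises when one heavily weighted arm looks best but a hidden arm might be better.

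In both corollaries the arms are ordered so that $\sigma_1\ge\dots\ge\sigma_K>0$.

**Corollary 1 (Equal Allocation).** *If $w\equiv1$, then*
$$H\asymp V+\kappa^{-1/2}\Big(\max_kk\sigma_k\Big)\Big(\max_k\sigma_k\sqrt{\log_2(2k)}\Big).$$
*The largest price over all variance profiles is of order $1+(K/\kappa)^{1/4}$.*

*Discussion:* This answers the question of Auer and Ortner in the minimax sense. It also shows that the departure from equal pulls advocated by Mukherjee et al. is necessary. To be optimal on all profiles, an algorithm must be allowed to pull some active arms on the order of $K$ times more often than others.

**Corollary 2 (Best Allocation).** *Let $U=\max_k\sqrt{\log_2(2k)}\sum_{i\ge k}\sigma_i^2$. Then*
$$\inf_wH\asymp V+U/\sqrt\kappa.$$
*The weights $w_i\propto\sigma_i^2\log_2(2i)$, scaled to be at least $1$ and rounded up, attain this order for every $\kappa$.*

*Discussion:* Some fixed allocation therefore makes pure elimination order-optimal exactly when $U\lesssim V$.

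## 4 Proofs

We begin with six lemmas.

**Lemma 1.** *With probability at least $1-4/T$, the warm-up retains $*$, incurs regret at most $120S^2\ell$, and, if it ends, has the following properties. Every survivor has $\Delta_i\le D:=120S\ell/n_0$, and $\bar H\le4H$. Given the warm-up, the mean $\hat r$ of $n\ge n_0$ fresh rewards of a survivor $i$ satisfies, for $x\ge1$ and $1\le L\le\ell$,*
$$\mathbb E|\hat r-r_i|\le\frac{\bar\sigma_i}{\sqrt n},\qquad\mathbb P\Big(|\hat r-r_i|>2x\bar\sigma_i\sqrt{L/n}\Big)\le2e^{-xL}.\tag{2}$$

In Lemmas 2–5 and the proof of Theorem 1 we **drop the bars**.

**Lemma 2.** *Knockout-V is $(w,\kappa)$-balanced. With $\tau_L=\max_{i\in J_L}\sigma_i$ for nonempty $J_L$, its parameters satisfy*
$$H\le3S\gamma^2,\qquad\sum_i\lambda_i\le2S\gamma^2,\qquad\lambda_i\lesssim H,\qquad\sum_{i\in I_d}\lambda_i\lesssim\rho^dH,$$
$$|J_L|\le2^L,\qquad\sum_L2^L\tau_L^2\le4V,\qquad h_L\le L\le\ell,\qquad\sigma_i^2L\le w_iG^2\ \ (i\in J_L).$$

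For Lemmas 3–5, condition on a warm-up as in Lemma 1 with $M\ge0$, and let all rounds run to completion, even past time $T$. This can only increase the regret. Let $B_m$ and $P_m\subseteq B_m$ be the active and protected sets at the start of round $m$. Put
$$g_m=\min_{i\in B_m}\Delta_i,\qquad e_{d,m}=\epsilon_m\rho^{-\min\{d,2m\}},\qquad F_{d,m}=\sum_{k=0}^me_{d,k}\le4\epsilon_0(\rho^{m-d}+1).\tag{3}$$
By (2), in round $m$ we have $\mathbb E|\hat r_i-r_i|\le\rho^{-d_i}\epsilon_m\le e_{d_i,m}$. Two arms paired in step 1 of round $m$ have the same $e_{d_i,k}$ for every $k\le m$. Lemmas 3 and 4 hold conditionally on the panel.

**Lemma 3.** *Condition on the history before round $m$, and name at most two active arms. There is a random variable $Z\ge1$ with $\mathbb P(Z>x)\lesssim e^{-x}$ such that:*

1. *each named arm has $|\hat r_i-r_i|\le2Z\rho^{-d_i}\epsilon_m$;*
2. *each active panel arm $p\in I_j$ has $|\hat r_p-r_p|\le2Zv_j\epsilon_m$;*
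3. *$\hat b$ is within $2Z\epsilon_m$ of the leader's mean;*
4. *$\hat b\ge r^*-g_m-66Z\epsilon_m$.*

*In particular, the leader's gap is at most $g_m+68Z\epsilon_m$, and every arm that survives the round satisfies*
$$\Delta_i\le Y_m+|\hat r_i-r_i|,\qquad Y_m:=g_m+(5m+68Z)\epsilon_m.\tag{4}$$

**Lemma 4.** *For $0\le m\le M$ we have $\mathbb E[g_m]\lesssim\epsilon_0$, and hence $\mathbb E[Y_m]\lesssim(m+1)\epsilon_m$.*

**Lemma 5.** *The protected arms satisfy*
$$\sum_{m=1}^M\epsilon_m^{-2}\,\mathbb E\sum_{i\in P_{m-1}}\lambda_i\Delta_i\lesssim H/\epsilon_0.$$

**Lemma 6.** *In an instance $\nu$, let each arm $i$ of a nonempty set $Q$ pay $\frac12\pm\sigma_i$ with equal probabilities. For $0<|\Delta|\le\min_{i\in Q}\sigma_i$, obtain $\nu^i$ by tilting these probabilities for arm $i$ alone, so that its mean is $\frac12+\Delta$. Let $\tau\le T$ be a stopping time that always satisfies*
$$z_i(\tau)\Delta^2/\sigma_i^2\le\tfrac1{100}\log_2(2|Q|)\quad\text{for all }i\in Q.$$
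*Then every event $E$ determined by time $\tau$ satisfies*
$$\Big|\frac1{|Q|}\sum_{i\in Q}\mathbb P_{\nu^i}(E)-\mathbb P_\nu(E)\Big|\le\frac1{10}.$$

### Proof of Theorem 1

By Lemma 1, the warm-up and its failure event contribute $O(S^2\ell)$. If $T<3Sn_0\ell$, the remaining regret is at most $TD\lesssim S^2\ell^2$. So assume $T\ge3Sn_0\ell$. Lemma 2 then gives $\gamma^2/\epsilon_0^2\ge T/(3S)\ge n_0\ell$, so $M\ge0$. By the maximality of $M$,
$$T_0:=\epsilon_M^{-2}\sum_i\lambda_i\le4Sn_0\ell\lesssim T,\qquad T_0D\lesssim S^2\ell^2.$$
Since $T\epsilon_0=H/\epsilon_0=\sqrt{HT}$, it suffices to bound each of the following three contributions by $O(T\epsilon_0+H/\epsilon_0+T_0D)$.

**Part (a): the final arm.** By Lemmas 3 and 4, the leader of round $0$ has expected gap $O(\epsilon_0)$. It contributes $O(T\epsilon_0)$.

**Part (b): the tournaments.** We defer the first $n_0$ pulls of each batch to Part (c). At level $h$, heat $J_L$ has at most $2^{L-h}$ contestants, and each receives at most $\tau_L^2\rho^{2h}/\epsilon_m^2$ further pulls. Since $\rho^2/2=8/9$, round $M$ costs $O(VD/\epsilon_M^2)=O(T_0D)$.

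For $m<M$, apply (4) to the preceding round $m+1$, and write $\xi_i$ for its estimation errors. The contestants' gaps sum to at most
$$2^{L-h}\big(Y_{m+1}+2(h+1)\epsilon_{m+1}\big)+\sum_{i\in J_L\cap B_{m+1}}\big(|\xi_i|-2(h+1)\epsilon_{m+1}\big)_+.$$
By (2), each positive part has expectation $O(e^{-h}\epsilon_m)$. With Lemma 4, the whole expression has expectation $O(2^{L-h}(m+h+1)\epsilon_m)$. Round $m$ therefore costs at most a constant times
$$\frac1{\epsilon_m}\sum_L2^L\tau_L^2\sum_{h\ge0}(8/9)^h(m+h+1)\lesssim\frac{(m+1)V}{\epsilon_m}.$$
These terms sum to $O(V/\epsilon_0)$.

**Part (c): the remaining pulls.** In round $m$, step 2 pulls arm $i$ at most $2\lambda_i/\epsilon_m^2$ times. Its deferred pulls number at most $2\ell n_0\le2N_m\le4\lambda_i/\epsilon_m^2$. The regret of all these pulls is at most $6\Phi_m(B_m)$, where
$$\Phi_m(Q)=\epsilon_m^{-2}\sum_{i\in Q}\tilde\lambda_i\,(\Delta_i+2F_{d_i,m}).$$

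Let $m\ge1$. Each arm of $B_{m-1}$ played one of the following roles in round $m$.

- *A protected arm.* These contribute at most $\rho^2\Phi_m(P_m)$ to $\Phi_{m-1}(B_{m-1})$.
- *A duel winner.* The winner's gap is at most the smaller of the two gaps plus the two absolute errors. Its conditional expectation is thus at most the average of the two gaps plus $2e_{d_i,m}$. Both arms have the same $\tilde\lambda_i$ and the same $F_{d_i,m}=F_{d_i,m-1}+e_{d_i,m}$. So the winners contribute at most $\frac89\Phi_m(B_m)$ in conditional expectation.
- *An unpaired demoted arm, or the leader.* For each of the $2m+1$ values of $\min\{d_i,2m\}$, the rounded loads of the unpaired arms are distinct powers of two, each $O(H)$. Their total is therefore $O(mH)$. These arms are fixed before sampling, and $F_{d,m-1}\lesssim\epsilon_m$. By Lemmas 3 and 4, those that survive contribute, together with the leader, $O(m^2H/\epsilon_m)$ in expectation.

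Thus
$$\mathbb E\Phi_{m-1}(B_{m-1})\le\tfrac89\,\mathbb E\Phi_m(B_m)+\rho^2\,\mathbb E\Phi_m(P_m)+O(m^2H/\epsilon_m).$$
Summing over $m$ and using $B_M=P_M$ gives
$$\sum_{m=0}^M\mathbb E\Phi_m(B_m)\lesssim\sum_{m=0}^M\mathbb E\Phi_m(P_m)+H/\epsilon_0.$$

On the right, the terms involving $\Delta_i$ total $O(T_0D)$ for $m=M$, and $O(H/\epsilon_0)$ for $m<M$ by Lemma 5. By (3), the terms involving $F_{d_i,m}$ with $m\ge d_i$ total at most a constant times
$$\sum_i\sum_{m\ge d_i}\frac{\lambda_i\rho^{-d_i}}{\epsilon_m}\lesssim\sum_i\frac{\lambda_i\rho^{-2d_i}}{\epsilon_0}\lesssim\frac V{\epsilon_0}.$$
A protected arm can have $m<d_i$ only when $m=M$, and those terms total $O(T_0\epsilon_0)=O(T\epsilon_0)$.

Restoring the bars and using $\bar H\le4H$ completes the proof. ∎

### Proof of Theorem 2

Assume $V>0$ and order the arms by decreasing $a_i$. Let $\mathcal R$ be the supremum of the algorithm's expected regret over the stated instances. In the instance $\nu^0$, with law $\mathbb P_0$, every arm $i$ pays $\frac12\pm\sigma_i$ with equal probabilities. For $\sigma_i>0$ and an integer $1\le N\le T/2$,
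$$\mathbb P_0(z_i(T)<N)\ge\tfrac14\quad\Longrightarrow\quad\mathcal R\gtrsim T\sigma_i/\sqrt N.\tag{5}$$
To see this, apply Lemma 6 with $Q=\{i\}$ and $\Delta=\sigma_i/(10\sqrt N)$, stopping at the $N$-th pull of $i$ or at $T$. Under $\nu^i$ the event has probability at least $0.15$, and it forces regret at least $T\Delta/2$.

**Case (a): the term $V$.** Suppose some $\sigma_i^2>V/16$. One of the events $\{z_i(T)\ge T/2\}$ and $\{z_i(T)<T/2\}$ has $\mathbb P_0$-probability at least $\frac12$. Tilt arm $i$ by $\pm\sigma_i/(10\sqrt T)$, choosing the sign that makes this event costly. Lemma 6 with $\tau=T$ gives $\mathcal R\gtrsim\sqrt{VT}$.

Otherwise, note that the arms with $\sigma_i^2\ge V/(2K)$ carry at least half of $V$. One of them has $\mathbb E_0z_i(T)\le2T\sigma_i^2/V$. Take $N=\lceil4T\sigma_i^2/V\rceil\le8T\sigma_i^2/V\le T/2$. Markov's inequality and (5) give $\mathcal R\gtrsim\sqrt{VT}$.

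**A common construction.** For the other two terms, assume $\kappa<\infty$. Put $\gamma_0=G/\sqrt\kappa$, and let $p$ attain the maximum defining $G$. For an integer $n\ge\frac12\log_2(2K)$, set
$$\Delta=\frac{\gamma_0}{25\sqrt n},\qquad E_i=\{z_i(T)\ge nw_i\}.$$
Let $\tau$ be the first time at which every active arm has $z_i\ge nw_i$, or $T$ if there is no such time. Discarded arms are never pulled again, so every $E_i$ is determined by time $\tau$.

Applying the balance condition just before each pull up to time $\tau$ gives $z_i(\tau)\le\kappa(n+1)w_i+1\le3\kappa nw_i$ for every arm. For $i\le p$ we therefore have $\Delta\le a_p\le\sigma_i$ and
$$z_i(\tau)\Delta^2/\sigma_i^2\le\tfrac3{625}\log_2(2p).$$
So Lemma 6 applies to every $Q\subseteq\{1,\dots,p\}$ with $|Q|\ge p/2$, because then $\log_2(2p)\le2\log_2(2|Q|)$.

**Case (b): the term $w_{\max}\gamma_0^2$.** Choose $u$ with $w_u=w_{\max}$, and let $Q=\{1,\dots,p\}\setminus\{u\}$. If $Q$ is empty, then $w_{\max}G^2=\sigma_u^2\le V$ and Case (a) suffices.

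Otherwise take $n=\lfloor T/(2w_u)\rfloor$. The assumption on $T$ makes this admissible, and $T/4\le nw_u\le T/2$. Let $\nu$ equal $\nu^0$, except that arm $u$ always pays $\frac12+\frac\Delta2$. If $\mathbb P_\nu(E_u)\le\frac12$, the regret on $\nu$ is at least $T\Delta/8$. If not, Lemma 6 gives an $i\in Q$ with $\mathbb P_{\nu^i}(E_u)\ge0.4$, and arm $u$ has gap $\Delta/2$ in $\nu^i$. Either way,
$$\mathcal R\gtrsim T\Delta\gtrsim\sqrt{Tw_{\max}\gamma_0^2}.$$

**Case (c): the term $\gamma_0W$.** By the previous cases, we may assume $\gamma_0W\ge4(V+w_{\max}\gamma_0^2)$. Write $W=a_kA$ with $A=\sum_{i\le k}w_i$. For $i\le k$,
$$2\gamma_0a_kw_i\le2\gamma_0\sqrt{w_i}\,\sigma_i\le w_{\max}\gamma_0^2+V\le\gamma_0a_kA/4,$$
so $w_i\le A/8$. Since $V\ge a_k^2A$ and $w_{\max}\ge1$, we also have $4/A\le a_k/\gamma_0\le1/4$. Hence $n=\lceil Ta_k/(\gamma_0A)\rceil$ satisfies $4\log_2(2K)\le n\le T/(2A)$.

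If $\mathbb P_0(E_i)\le\frac34$ for some $i\le k$, then (5) with $N=nw_i$ gives $\mathcal R\gtrsim Ta_k/\sqrt n\gtrsim\sqrt{T\gamma_0W}$.

Otherwise, apply Lemma 6 to $\nu^0$ with $Q=\{1,\dots,p\}$. In $\nu^j$ every arm except $j$ has gap $\Delta$. Averaging over $j\in Q$ gives
$$\mathcal R\ge n\Delta\Big(\sum_{i\le k}0.65\,w_i-\frac A8\Big)\gtrsim\gamma_0A\sqrt n\gtrsim\sqrt{T\gamma_0W}.\qquad∎$$

## 5 Examples

This paper reports no simulations. The entries of Table 1 follow from (1).

**Equal pulls.** For the four rows, $(V,W,G)$ has order $(1,\sqrt K,1)$, $(\log K,\sqrt K,1)$, $(1,1,1)$ and $(K,K,\sqrt{\log K})$, respectively. Corollary 1 gives the column.

**Pulls proportional to variances.** All the $a_i$ are equal up to rounding, so
$$H\asymp V\sqrt{\log K}+\sigma_{\max}^2\log K.$$
The third row shows that this allocation can be worse than equal pulls by an unbounded factor.

**Best proportions.** For the four rows, $U$ has order $\sqrt{\log K}$, $\log^{3/2}K$, $1$ and $K\sqrt{\log K}$, respectively. Corollary 2 gives the column.

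## 6 Conclusion and Future Works

Formula (1) gives the minimax cost of elimination for every allocation, variance profile and tolerance. The constants have not been optimized, the algorithm needs the horizon, and the two bounds match only once $\sqrt{HT}$ dominates $S^2\log^2T$. Shorter horizons and a gap-dependent counterpart of (1) remain open.

## 7 Appendix

### 7.1 Proof of Lemma 1

We use Theorems 3 and 10 of Maurer and Pontil (2009). For $n\ge2$ i.i.d. samples in $[0,1]$ with mean $r$ and variance $\sigma^2$, and for $u>0$, each of the inequalities
$$|\hat r-r|\le\sigma\sqrt{2u/n}+\frac u{3n},\qquad|\hat\sigma-\sigma|\le\sqrt{2u/(n-1)}\tag{6}$$
fails with probability at most $2e^{-u}$.

Take $u=\ell$. Except with probability $4KTe^{-\ell}\le4/T$, at every check in the warm-up
$$\sigma_i+\eta\le\bar\sigma_i\le\sigma_i+5\eta,\qquad|\hat r_i-r_i|\le2\eta\bar\sigma_i.$$
Then $*$ is retained. If the warm-up continues after sweep $n\ge2$, every survivor has $\Delta_i\le4\eta(\bar\sigma_i+\bar\sigma_*)\le80S\ell/n$. Hence any arm taking part in sweep $n$ has $n\Delta_i\le120S\ell$, which is trivial for $n\le2$. This gives both the regret bound and $D$.

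When the warm-up ends, $\sigma_{\max}+5\eta\ge10S\eta$, so $5\eta\le\beta:=\sigma_{\max}/S$. Thus $\bar\sigma_i\le\sigma_i+\beta$ and $\bar a_i\le a_i+\beta$. We bound each quantity in turn:

- $\bar V\le2V+2K\beta^2\le4V$.
- $\bar G\le G+\beta\sqrt{\log_2(2K)}\le2G$, because $G\ge\sigma_{\max}/\sqrt S$ and $\log_2(2K)\le S$.
- Splitting the supremum that defines $\bar W$ at $x=2\beta$ gives $\bar W\le\max\{2\beta S,2W\}=2W$, because $W\ge\sigma_{\max}$.

So $\bar H\le4H$.

The first part of (2) follows from $\sigma_i\le\bar\sigma_i$. For the second, take $u=xL$ in (6), and use $\sqrt{L/n}\le\sqrt{\ell/n_0}\le\bar\sigma_i$ and $\sqrt{2x}+x/3\le2x$. ∎

### 7.2 Proof of Lemma 2

We have $\gamma\ge G/\sqrt\kappa$, $V\le S\gamma^2$ and $W\le\sqrt{VS}\le S\gamma$. These give the first two inequalities.

Next, $\gamma\le\max\{3G/\sqrt\kappa,\sqrt{V/S}\}$ implies $\gamma W+w_{\max}\gamma^2\lesssim H$, so $\lambda_i\lesssim H$. Each $i\in I_d$ has $a_i>\gamma\rho^{-d-1}$, whence
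$$\sum_{i\in I_d}\lambda_i\le V+\gamma W\rho^{d+1}\lesssim\rho^dH.$$

Each ranking places at most $2^{L-1}$ arms in $[2^{L-1},2^L)$, so $|J_L|\le2^L$. Both ranks of an arm in $J_L$ are at least $2^{L-1}$. Therefore $a_i^2L\le G^2$, and $\tau_L\le\sigma_{(2^{L-1})}$, where $\sigma_{(k)}$ is the $k$-th largest of the $\sigma_i$. By monotonicity $\sum_{j\ge0}2^j\sigma_{(2^j)}^2\le2V$, which gives $\sum_L2^L\tau_L^2\le4V$. Also $\rho^{2L}\ge L$, so $h_L\le L\le\log_2(2K)\le\ell$.

It remains to check balance. If $\gamma\ge G$, then $\sigma_i^2\le w_i\gamma^2$, and each round consists of sweeps only. Otherwise $\kappa>9$ and $G^2\le\kappa\gamma^2/9$. Since $\sum_{h\le h_L}\rho^{2h}\le5L$, an arm $i\in J_L$ is pulled in round $m$ at most
$$w_iN_m+2\ell n_0+\frac{6\sigma_i^2L}{\epsilon_m^2}\le\Big(3+\frac{2\kappa}3\Big)w_iN_m\le\kappa w_iN_m$$
times. The sweeps come first in each round. So whenever $N$ sweeps have been completed in total, every active arm has $N\le z_i/w_i\le\kappa N+1$. The final active set is a singleton, which is always balanced. ∎

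### 7.3 Proof of Lemma 3

Fix $x\ge1$. We show that each item holds with $x$ in place of $Z$, except with probability $O(e^{-x})$. We then take $Z$ to be the least $x\ge1$ for which all four hold. Every batch has at least $n_0$ rewards, so (2) applies throughout.

Item 1 is immediate from (2).

For item 2, use (2) with $L=1$ and with $x(j+1)$ in place of $x$. The total failure probability is at most $\sum_j2(j+1)^2e^{-x(j+1)}\lesssim e^{-x}$.

For item 3, a finalist in $J_L$ is scored on at least $\sigma_i^2L/\epsilon_m^2$ fresh rewards. (When $\gamma\ge G$, this follows from Lemma 2.) By (2), all finalists' scores are accurate to $2x\epsilon_m$, except with probability $\sum_{L\ge1}2^{L+1}e^{-xL}\lesssim e^{-x}$.

For item 4, follow the best active arm through its tournament, if there is one, and replace it by its opponent whenever it loses. At level $h$, both errors in its match are at most $2(x+h)\rho^{-h}\epsilon_m$, except with probability $4e^{-x-h}$. The mean of the followed arm thus drops in total by at most
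$$4\epsilon_m\sum_{h\ge0}(x+h)\rho^{-h}=(16x+48)\epsilon_m.$$
Adding the error of its final score gives at most $66x\epsilon_m$.

The bound for the leader follows from items 3 and 4. Inequality (4) for the other survivors follows from item 4 and the cutoff. ∎

### 7.4 Proof of Lemma 4

Since $g_m\le g_0$, it suffices to bound $\mathbb E[g_0]$. We follow a *champion* through rounds $M,\dots,1$. It is initially $*$, and it is replaced by its opponent whenever it loses a duel. We stop following if the resulting champion is removed by the cutoff. Let $\Gamma$ be the sum of the positive parts of the drops in the champion's mean. Let $Z_m$ be the variable of Lemma 3 in round $m$, naming the champion and its opponent when they exist.

Write $d=d_*$. The champion in round $k$ always has $\min\{d_i,2k\}=\min\{d,2k\}$. So a duel in that round adds at most $2e_{d,k}$ to $\Gamma$ in conditional expectation. Duels begin only after $*$ is demoted.

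While $*$ is protected, Lemma 3 gives $\hat b-\hat r_*\le4Z_m\epsilon_m$, and $\hat r_p-\hat r_*\le4Z_mv_j\epsilon_m$ for panel arms $p\in I_j$ with $j\le d$. Demotion in a round $m=d+q$ with $q\ge1$ therefore requires $Z_m>q$. By (3),
$$\mathbb E[\Gamma]\lesssim\epsilon_0\Big(1+\sum_{q\ge1}e^{-q}\rho^q\Big)\lesssim\epsilon_0.$$

If the champion is never cut off, then $g_0\le\Gamma$. Suppose it is cut off in round $k$. Its gap is at most $\Gamma$, so $5k\epsilon_k<\Gamma+4Z_k\epsilon_k$. Hence either $Z_k>k$ or $Z_k\epsilon_k\le k\epsilon_k<\Gamma$. In both cases
$$Z_k\epsilon_k\le\Gamma+\sum_{m=1}^MZ_m\epsilon_m\mathbf 1\{Z_m>m\},$$
and the right side has expectation $O(\epsilon_0)$ because $\rho<e$.

The leader always survives, so $g_{m-1}\le g_m+68Z_m\epsilon_m$. Together with $g_k\le\Gamma$, this gives
$$g_0\le\Gamma+68Z_k\epsilon_k+68\sum_{1\le m<k}Z_m\epsilon_m.$$
Given the history through round $k$, the last sum has expectation $O(\epsilon_k)$, and $\epsilon_k\le Z_k\epsilon_k$. Thus $\mathbb E[g_0]\lesssim\epsilon_0$. ∎

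### 7.5 Proof of Lemma 5

An arm in $P_{m-1}$ has $d_i<m$. At most $m^3$ panel arms satisfy this, each with load $O(H)$. By (4) and Lemma 4, the panel arms contribute $O(\sum_mm^4H/\epsilon_m)=O(H/\epsilon_0)$.

For the other arms, condition on the panel and fix $q\ge1$. Let $\delta_j$ be the smallest gap among the panel arms of $I_j$, with $\delta_j=\infty$ if $I_j$ is empty. For all $d\ge0$ define
$$\psi_d=\min\Big\{1,\ \min_{j\le d}\Big(\frac{\delta_j}{\epsilon_{d+q}}+v_j\Big)\Big\},\qquad\theta_d=\sum_{k\ge1}\rho^{-k}(\psi_d-\psi_{d+k}).$$
The sequence $\psi_d$ is nonincreasing and lies in $(0,1]$. Telescoping gives
$$\sum_{d\ge0}\theta_d\le\sum_{k\ge1}k\rho^{-k}=12.\tag{7}$$

Consider a non-panel arm $i\in I_d$ with $\Delta_i>0$ and $m=d+q\le M$. Put $y=\Delta_i/\epsilon_m$, and name $i$ in Lemma 3 if it is active in round $m$.

**Step 1: a bound for one arm.** If $i\in P_{m-1}$, it passed the comparison with the leader, so $\Delta_i\le g_m+72qZ\epsilon_m$.

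If $\psi_d<1$, let the panel arm $p\in I_j$ attain the minimum in $\psi_d$. When $p\in B_m$, arm $i$ also passed the comparison with $p$, so
$$\Delta_i\le\Delta_p+8qZv_j\epsilon_m\le8qZ\psi_d\epsilon_m.$$
Arm $p$ is not demoted before round $m$, because $j<m$. It also has $\Delta_p<\epsilon_m$. Lemma 3, naming $p$, shows that it is cut off in a round $k>m$ with probability $O(e^{-k})$. So $\mathbb P(p\notin B_m)\lesssim e^{-m}$.

Let $X=g_m+\epsilon_m\mathbf 1\{\psi_d<1,\ p\notin B_m\}$. This is determined before round $m$, and $\mathbb E[X]\lesssim\epsilon_0\le v_d\epsilon_m$. In all cases, $i\in P_{m-1}$ implies $\Delta_i\le72qZ(\psi_d\epsilon_m+X)$. It therefore implies $\Delta_i\le144qZX$ or $y\le144qZ\psi_d$. Markov's inequality for $Z^2$ now gives
$$\mathbb E\big[\Delta_i\mathbf 1\{i\in P_{m-1}\}\big]\lesssim q^2\epsilon_m\big(v_d+\min\{y,\psi_d^2/y\}\big).\tag{8}$$

**Step 2: arms with $\Delta_i\ge\delta_d$.** Let $k\ge1$ be the least integer with $y\rho^{-k}\le\psi_d/2$. Taking $j=d$ in the definition of $\psi_{d+k}$ gives $\psi_{d+k}\le\psi_d/2+v_d$, that is,
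$$\psi_d\le2(\psi_d-\psi_{d+k})+2v_d.$$
Moreover $\min\{y,\psi_d^2/y\}\le2\rho^{1-k}\psi_d$. For $k=1$ this holds because the minimum is at most $\psi_d$, and for $k>1$ it holds by the minimality of $k$. Combining the two inequalities,
$$\min\{y,\psi_d^2/y\}\lesssim\theta_d+v_d.$$

**Step 3: arms with $\Delta_i<\delta_d$.** Here we bound the minimum in (8) by $1$. Let $\pi_d$ be the fraction of the load of $I_d$ carried by these arms, with $\pi_d=0$ if $I_d$ is empty. Then $\mathbb E[\pi_d]$ is the probability that one more independent draw has a strictly smaller gap than all $(d+1)^2$ panel draws. By symmetry, $\mathbb E[\pi_d]\le(d+1)^{-2}$.

**Step 4: summation.** By Lemma 2, $\sum_{i\in I_d}\lambda_i/\epsilon_{d+q}\lesssim\rho^{-q}H/\epsilon_0$. After averaging over the panel, the non-panel arms contribute at most a constant times
$$\frac H{\epsilon_0}\sum_{q\ge1}q^2\rho^{-q}\ \mathbb E\sum_{d\ge0}(v_d+\theta_d+\pi_d).$$
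The inner expectation is $O(1)$ for every $q$, by (7) and Step 3. ∎

### 7.6 Proof of Lemma 6

Let $\zeta_{i,s}=\pm1$ be the sign of the $s$-th reward of arm $i$ about $\frac12$. The likelihood ratio of $\nu^i$ to $\nu$ at time $t$ is
$$\Lambda_i(t)=\prod_{s\le z_i(t)}(1+\zeta_{i,s}\Delta/\sigma_i).$$
Under $\nu$, the product $\Lambda_i\Lambda_j$ is a martingale for $i\ne j$, since each pull changes at most one factor. The process $\Lambda_i^2(1+\Delta^2/\sigma_i^2)^{-z_i}$ is also a martingale.

Optional stopping gives $\mathbb E[\Lambda_i(\tau)\Lambda_j(\tau)]=1$ and $\mathbb E[\Lambda_i(\tau)^2]\le(2|Q|)^{1/50}$. By Bernoulli's inequality, the average $\bar\Lambda$ of the $\Lambda_i(\tau)$ has variance at most
$$\frac{(2|Q|)^{1/50}-1}{|Q|}\le\frac1{25}.$$
The total variation distance is therefore $\frac12\mathbb E|\bar\Lambda-1|\le\frac1{10}$. ∎

### 7.7 Proof of Corollary 1

Since $\log_2(2k)\le k$ and $k\sigma_k^2\le V$, we have $G^2\le V$. So the third term of (1) is at most the first. With $W\le\sqrt{KV}$, this also gives $H\le V(2+\sqrt{K/\kappa})$.

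For $\sigma_1=\frac12$ and $\sigma_2=\dots=\sigma_K=1/(2\sqrt K)$, we have $V\le\frac12$, $W\ge\sqrt K/2$ and $G\ge\frac12$. This profile attains the bound up to a constant. ∎

### 7.8 Proof of Corollary 2

Write $L_k=\log_2(2k)$, $L_0=0$ and $t_k=\sum_{i\ge k}\sigma_i^2$.

For any allocation and any $k$, at least $K-k+1$ arms have $a_i\le x:=G/\sqrt{L_k}$. Their variances sum to at least $t_k$, so
$$t_k\le\sum_{i:a_i\le x}w_ia_i^2\le\int_0^x2y\sum_{i:a_i\ge y}w_i\,dy\le2Wx.$$
Hence $WG\ge U/2$, which gives the lower bound.

Now take $w_i=\sigma_i^2L_i$. Then $a_i=L_i^{-1/2}$, $G=1$ and $w_{\max}\le V$. Summation by parts gives
$$\sum_{i\le k}w_i\le\sum_{i\le k}(L_i-L_{i-1})\,t_i\le U\sum_{i\le k}\frac{L_i-L_{i-1}}{\sqrt{L_i}}\le2U\sqrt{L_k}.$$
So $W\le2U$ and $H\le2V+2U/\sqrt\kappa$.

Rescaling the weights leaves $H$ unchanged. Once they are all at least $1$, rounding them up does not increase $G$, and at most doubles $W$ and $w_{\max}$. ∎
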